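# How Do Transformers Learn to Use Their Heads? Training Dynamics and Optimal Risk for In-Context Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context sparse regression have been observed to rely on every head of the first layer and on one head in each later layer. The existing explanation is a hand-built network with one first-layer head per feature. We prove that the pattern arises from training, in linear attention-only transformers of any fixed depth whose values read the labels. The initialization carries no information about the basis in which the tasks are sparse. Gradient flow finds this basis, makes all first-layer heads equally important, and activates one head in each later layer. The trained heads store all $d$ features in superposition, as a tight frame. With $H$ first-layer heads and context length proportional to $d$, the excess risk converges to $1/(1+\delta+\kappa H)$ for explicit constants $\delta$ and $\kappa$. A number of heads independent of $d$ therefore suffices to beat ridge regression by any prescribed factor. For two layers, this risk is asymptotically optimal over all weights, and every asymptotically optimal network computes a predictor of the same form.

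## 1 Introduction

A pretrained transformer can solve a new regression problem from the examples in its prompt. If the pretraining tasks are sparse, it learns to exploit their sparsity and outperforms least squares (Garg et al., 2022; Bai et al., 2023).

Chen, Zhao and Zou (2024) examined such networks by masking one head at a time. In the first layer all heads mattered about equally, while each later layer had one dominant head. They proposed a *preprocess-then-optimize* mechanism: the first layer multiplies each feature by its empirical correlation with the label, and the later layers run gradient descent. They constructed a network that does this and left its training dynamics open.

Their construction is given the sparsity basis and uses $d$ heads, whereas their trained networks have fewer heads than features. This leaves three questions. Does training produce the head pattern? What does the first layer compute with few heads? How much is each head worth?

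We answer these questions for linear attention with label-valued heads. Our contributions are as follows.

- **The head pattern is learned.** At any fixed depth, training all layers jointly produces $H$ equally important first-layer heads and one important head in each later layer (Theorem 4.1). This happens even though the intermediate layers contain heads initialized in the same way as those of the first.
- **The learned preprocessing is compressed.** The first-layer matrices become diagonal in the unknown sparsity basis. They compute an $H$-dimensional sketch of the reweighted features of Chen, Zhao and Zou (Theorem 5.1).
- **The risk follows an exact law.** Each first-layer head adds the same constant to the reciprocal of the risk. For two layers no weights do better asymptotically, and all weights that do as well implement the same mechanism (Theorem 6.1).
- **The first layer is a near-optimal place for heads.** Spreading a given number of feature heads over more layers gains at most a factor $1+\delta$ in risk, and gains nothing for 1-sparse tasks (Theorem 6.2).

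## 2 Additional Related Work

**Constructions for sparse regression.** Bai et al. (2023) and Liu et al. (2024) construct transformers that run Lasso-type iterations, using MLP blocks for thresholding. These results do not analyze gradient-based training.

**Training dynamics and global optima.** Ahn et al. (2023) and Mahankali et al. (2024) characterize the optimum of one linear attention layer. Convergence is studied by Zhang, Frei and Bartlett (2024), by Zhang et al. (2025) for several heads, and by Gatmiry et al. (2024) for looped models. The predictors in these convergence results are linear in the labels, so they cannot exploit sparsity (Corollary 6.3). Chen, Sheen, Wang and Yang (2024) and Sagitova et al. (2026) analyze head specialization in one softmax layer. Oko et al. (2024) train an MLP followed by attention to find a subspace shared by all tasks. In our problem the tasks share no proper subspace, and their covariance is isotropic.

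**Superposition.** Elhage et al. (2022) study networks that store more features than they have dimensions. He et al. (2025) observe superposition across heads in multi-task regression and leave its dynamics open. Our interference term is the frame potential of Benedetto and Fickus (2003).

**Techniques.** Growth from a small initialization is analyzed by Saxe et al. (2014). Our logarithmic potential is related to the mirror descent argument of Chizat (2022). Lemma C.1 is a matrix version of the rescalings of Forster (2002) and Cohen et al. (2015).

## 3 Preliminaries

**Sparse linear regression.** Fix an unknown orthonormal basis of $\mathbb R^d$. In this basis, the task vector $w$ has a uniformly random support $S$ of size $s$, with independent uniform entries $\pm1/\sqrt s$ on $S$. A prompt contains $n$ independent examples
$$x_i\sim\mathsf N(0,I_d),\qquad y_i=\langle w,x_i\rangle+\mathsf N(0,\sigma^2),$$
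and an independent query $x\sim\mathsf N(0,I_d)$. Chen, Zhao and Zou use this prior in their comparison with ridge regression. We write
$$r=\frac1n\sum_{i=1}^ny_ix_i .$$
We fix $s$ and $\sigma\ge0$, and let $d\to\infty$ with $n/((1+\sigma^2)d)\to\delta\in(0,\infty)$. Define
$$\kappa=\frac{\delta}{s+(s-1)\delta},\qquad R_H=\frac1{1+\delta+\kappa H}.$$

**Linear attention-only transformers.** A head has an output weight $o$, a value weight $v$, and a merged key–query matrix $W$. On token features $\phi_i$, its output at token $i$ is
$$\frac{ov}{n}\sum_{k=1}^n y_k\,\phi_i^\top W\phi_k .$$
Thus values read labels, and keys and queries read features. This is the usual reduced form of linear attention (Zhang, Frei and Bartlett, 2024; Zhang et al., 2025).

A *feature head* appends its output to the token as a new coordinate. An *output head* adds its output at the query to the prediction. The vector $\phi_i$ consists of $x_i$ and the outputs of all feature heads in earlier layers.

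Our network has $L\ge2$ layers. Layers $1,\dots,L-1$ each have $H$ feature heads, and layers $2,\dots,L$ each have $G$ output heads. The numbers $L,H,G$ are fixed. Taking $H=d$ and $W_h=e_he_h^\top$ in the first layer would give the preprocessing of Chen, Zhao and Zou.

By induction, $\phi_i=(x_i,Z^\top x_i)$ for a matrix $Z$ that depends on $r$. A head outputs the inner product of $x_i$ with
$$ov\big(W^{xx}r+W^{xz}Z^\top r+ZW^{zx}r+ZW^{zz}Z^\top r\big).\tag{1}$$
For a feature head, this vector becomes a new column of $Z$. The prediction is $\langle\hat w,x\rangle$, where $\hat w$ is the sum of (1) over all output heads. The excess risk of the parameters $\theta$ is
$$\mathcal E(\theta)=\mathbb E\|\hat w-w\|^2.$$

**Training.** We train all weights simultaneously by $\dot\theta=-\nabla\mathcal E(\theta)$. The gradient is taken in the Euclidean norm $\|\cdot\|$ that gives weight $1/d$ to the squared entries of the blocks $W^{xx},W^{xz},W^{zx}$. Equivalently, these blocks have learning rate $d$.

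Let $\alpha=d^{-K}$, $\Lambda=\sqrt{\log d}$ and $\varepsilon=e^{-\Lambda}$. Fix any numbers $b_1>\dots>b_G>0$.

- Every feature head starts with $o=v=1$ and independent $\mathsf N(0,\alpha^2)$ entries in $W$.
- In each layer, output head $g$ starts with $o=v=\sqrt\varepsilon$ and $W=b_gI$.

The initial distribution and the training rule are invariant under rotations of $\mathbb R^d$. We can therefore write all vectors and matrices in the sparsity basis.

**Notations.** We write $\operatorname{avg}_j$ for $\frac1d\sum_{j=1}^d$. Positive constants $c,C$ may depend on $L,H,G,s,\sigma,\delta$ and the $b_g$, but not on $d$ or $K$. Limits concerning training hold in probability.

## 4 Head Utilization After Training

To *mask* a head is to replace its output by zero.

**Theorem 4.1.** For every sufficiently large constant $K$, there is a deterministic time $T=\Theta(\log d)$ at which the following hold.

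1. The excess risk is $R_H+o(1)$.
2. Masking any one first-layer head raises the risk by
$$\kappa R_H^2\Big(1+\frac{3\kappa H}{H+2}\Big)+o(1).$$
3. In each later layer, masking output head $1$ raises the risk by $(1-R_H)/(L-1)^2+o(1)$. Masking any other head changes it by $o(1)$.

The same conclusions hold for minibatch stochastic gradient descent with a polynomially small step size and polynomially many fresh prompts.

Chen, Zhao and Zou score a head by its masking cost divided by the total masking cost in its layer. By Theorem 4.1, these scores converge to
$$(1/H,\dots,1/H)\ \text{ in the first layer},\qquad(1,0,\dots,0)\ \text{ in every later layer}.$$
This is the profile that their experiments suggest. The proof is in Appendix B.

## 5 Mechanism Behind the Trained Transformer

### 5.1 Preprocessing in Superposition

Call unit vectors $u_1,\dots,u_d\in\mathbb R^H$ a *balanced frame* if
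$$\operatorname{avg}_ju_j\to0,\qquad \operatorname{avg}_ju_ju_j^\top\to I_H/H .$$
Set $\gamma^*=\delta R_H$ and $m^*=s\kappa HR_H$.

> **Algorithm 1: Compressed preprocess-then-optimize**
>
> 1. For every example and for the query, compute $z_i=\sum_jr_jx_{ij}u_j\in\mathbb R^H$.
> 2. Take one gradient step from zero on half the mean squared error with features $(x_i,z_i)$. Use step size $\gamma^*$ on $x$ and $m^*$ on $z$.

The resulting estimator is
$$(\hat w_u)_j=\Big(\gamma^*+m^*\sum_k\langle u_j,u_k\rangle r_k^2\Big)r_j .\tag{2}$$

**Theorem 5.1.** In Theorem 4.1, let $a_j(0)\in\mathbb R^H$ list the $j$-th diagonal entries of the initial first-layer matrices, and put $u_j=a_j(0)/\|a_j(0)\|$. These vectors form a balanced frame. At time $T$, there is a scalar $\omega\in[c,C]$ such that every first-layer head $h$ satisfies
$$\frac1d\big\|o_hv_hW_h-\omega\operatorname{diag}(u_{1h},\dots,u_{dh})\big\|_F^2\to0 .$$
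Moreover, $\mathbb E\|\hat w-\hat w_u\|^2\to0$.

Each feature thus has a code $u_j$ spread over all the heads. The vector $\sum_kr_k^2u_k$ is close to the average code of the support, and (2) amplifies the features whose codes correlate with it.

With general step sizes $\gamma$ and $m=s\tau$, the limiting risk of (2) is
$$\Psi(\gamma,\tau)=(1-\gamma-\tau)^2+\frac{\gamma^2}{\delta}+\frac{\tau^2}{\kappa H}.\tag{3}$$
The three terms are the squared bias, the sampling noise and the interference between codes. The minimum of $\Psi$ is $R_H$, attained at $(\gamma^*,m^*/s)$.

### 5.2 Why the First Layer Is Different

The proof follows three stages of training.

First, the output heads learn an ordinary gradient step, and the risk falls to $1/(1+\delta)$. These heads compete to fit the same signal, and the fastest head in each layer takes all of it.

Second, the feature heads grow exponentially. The covariance of $w$ is isotropic, but its fourth moments single out the diagonal matrices, as in independent component analysis. The growth rate in layer $\ell$ is proportional to $L-\ell$, the number of active output heads that read that layer. The first layer therefore reaches full size while the other feature heads are still negligible.

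Third, the lengths of the codes equalize. The first-layer heads can all survive because the unstable space has dimension $d-1$, and they occupy nearly orthogonal directions in it.

## 6 Excess Risk of the Learned Algorithm

The next two theorems place no bound on the size of the weights. Their proofs are in Appendix C.

**Theorem 6.1.** Let $L=2$.

1. We have $\inf_\theta\mathcal E(\theta)\to R_H$.
2. If $\mathcal E(\theta_d)\to R_H$, then there is a balanced frame $u$ such that $\mathbb E\|\hat w-\hat w_u\|^2\to0$.

Gradient flow does not increase the risk. For two layers it therefore stays asymptotically optimal, with a predictor of the form (2), at all times after $T$. Any other optimizer that reaches this risk learns the same mechanism. If only $k<H$ first-layer heads are kept, no retraining brings the risk below $R_k-o(1)$.

**Theorem 6.2.** A network of any fixed depth with $N$ feature heads in total, allocated to its layers in any way, has excess risk at least
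$$\frac1{1+\delta+\delta N/s}-o(1).$$

This limit equals $R_N$ when $s=1$ and is always at least $R_N/(1+\delta)$. Training a two-layer network with all $N$ feature heads in its first layer attains $R_N$.

**Corollary 6.3.** Suppose $\sigma>0$ or $\delta<1$. For every $A>0$, there is an $H$ independent of $d$ such that the trained network's risk is asymptotically at least $A$ times smaller than that of every estimator linear in the labels. Such estimators include ridge regression, least squares and any number of gradient steps.

*Proof.* The risk of such an estimator depends on the prior only through $\mathbb Eww^\top=I/d$. It is therefore at least the Bayes risk for the prior $\mathsf N(0,I/d)$. The null space of the design matrix $X$ gives the lower bound $1-n/d$. For $\sigma>0$, Jensen's inequality gives
$$\mathbb E\operatorname{tr}(dI+X^\top X/\sigma^2)^{-1}\ge\frac{\sigma^2}{\sigma^2+n/d}.$$
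One of these bounds has a positive limit, whereas $R_H\to0$ as $H\to\infty$. ∎

## 7 Conclusions and Limitations

In this model, training produces the head pattern reported by Chen, Zhao and Zou, together with a compressed form of their preprocessing. The value of each head is explicit, and for two layers the learned algorithm is asymptotically optimal.

Several restrictions remain. Values read only the original labels, so the later layers share one gradient step and do not run several. Our lower bounds concern this architecture and do not cover residual label updates, softmax or MLPs. The training theorem uses the stated initialization and learning rates. For $L\ge3$ it describes the network at time $T$, and longer training may activate further feature heads. Finally, $s$ and $H$ are fixed. Lasso has vanishing risk in this regime, so $R_H$ measures the cost of having few heads and is not a statistical limit.

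## A The Risk of Diagonal Predictors

Given $w$ and the labels, the $x_i$ are independent Gaussians with means $y_iw/(1+\sigma^2)$ and covariance $I-ww^\top/(1+\sigma^2)$. Put $\chi=\|y\|^2/(n(1+\sigma^2))$. We can then write
$$r=\chi_1w+\chi_2g,\qquad g\sim\mathsf N(0,I/d)\text{ independent of }(w,y),\tag{4}$$
where $\chi_2^2=\chi(1+\sigma^2)d/n$ and $\chi_1=\chi-\chi_2(1-\sigma/\sqrt{1+\sigma^2})\langle w,g\rangle$.

In every $L^p$, uniformly in $w$, we have $\chi_1=1+O(d^{-1/2})$ and $\chi_2^2\to1/\delta$. Consequently, in every $L^p$,
$$\langle w,r\rangle\to1,\quad\|r\|^2\to1+\tfrac1\delta,\quad\sum_jw_jr_j^3\to\tfrac1s,\quad\sum_jr_j^4\to\tfrac1s,\quad\sum_jr_j^6\to\tfrac1{s^2}.$$

The law of $(w,r)$ is invariant under signed permutations. Hence $\mathbb Ew_jr_j=1/d$, and we can define $d$-dependent coefficients by
$$\mathbb Er_j^2=\frac{c_1}d,\qquad\mathbb Ew_jr_jr_k^2=\frac{c_2\mathbf 1_{j=k}}d+\frac{c_2'}{d^2},\qquad\mathbb Er_j^2r_k^2=\frac{c_3\mathbf 1_{j=k}}d+\frac{c_3'}{d^2},$$
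$$\mathbb Er_j^2r_k^2r_l^2=\frac{c_4\mathbf 1_{j=k=l}}d+\frac{c_5(\mathbf 1_{j=k}+\mathbf 1_{j=l}+\mathbf 1_{k=l})}{d^2}+\frac{c_6}{d^3}.$$
Summing over the indices shows that all these coefficients are bounded, and that
$$c_1,\ c_2+c_2'\to1+\tfrac1\delta,\qquad c_3+c_3'\to(1+\tfrac1\delta)^2,$$
$$c_2,\ c_3\to\tfrac1s,\qquad c_4\to\tfrac1{s^2},\qquad c_5\to\tfrac1{s^2\kappa}.$$
Expanding the square gives the following lemma.

**Lemma A.1.** Let $\hat w_j=(\gamma_j+\sum_kM_{jk}r_k^2)r_j$ and $\mu_j=\operatorname{avg}_kM_{jk}$. The risk of $\hat w$ is exactly
$$\operatorname{avg}_j\Big[f(\gamma_j,M_{jj})+c_5\operatorname{avg}_kM_{jk}^2+\mu_j\big(-2c_2'+2c_3'\gamma_j+2c_5M_{jj}+c_6\mu_j\big)\Big],\tag{5}$$
where
$$f(\gamma,m)=1-2\gamma-2c_2m+c_1\gamma^2+2c_3\gamma m+c_4m^2 .$$
Moreover,
$$\mathbb E\|\hat w\|^2\le C\big(\operatorname{avg}_j\gamma_j^2+\operatorname{avg}_jM_{jj}^2+\operatorname{avg}_{j,k}M_{jk}^2\big).\tag{6}$$

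The coefficients of $f$ converge to those of $(1-\gamma-m/s)^2+\gamma^2/\delta$. Thus $f$ is uniformly strongly convex for large $d$. Applying (5) to a balanced frame proves (3).

## B Proof of Theorems 4.1 and 5.1

We compare gradient flow with a simpler system in which each code changes only in length.

### B.1 Reduction to a Radial System

**Symmetry.** The risk is unchanged when the weights are conjugated by a sign flip of an input coordinate. It is also unchanged when we negate the matrix of a feature head beyond layer 1, together with the corresponding row and column in all later heads.

Let $\mathcal D$ be the subspace fixed by all these isometries. On $\mathcal D$:

- all $xx$ blocks are diagonal, and all $xz$ and $zx$ blocks vanish;
- the feature heads beyond layer 1 have $W=0$;
- no $zz$ block links the coordinate of such a head to a different coordinate.

At a point of $\mathcal D$, the gradient lies in $\mathcal D$, and the Hessian preserves both $\mathcal D$ and $\mathcal D^\perp$.

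Let $a_j\in\mathbb R^H$ list the $j$-th diagonal entries of the first-layer matrices. Let $\bar W$ be the sum of $ovW$ over the output heads, padded with zeros to a common size. On $\mathcal D$, the network is the predictor of Lemma A.1 with
$$\gamma_j=\bar W^{xx}_{jj},\qquad M_{jk}=(Qa_j)^\top B(Qa_k).$$
Here $Q=\operatorname{diag}(o_hv_h)$, and $B$ is the first-layer block of $\bar W^{zz}$.

Write $|\cdot|_\infty$ for the maximum norm on $\mathcal D$. By (5), each component of the gradient is a polynomial of bounded degree with bounded coefficients. Its arguments are the variables of one coordinate $j$, boundedly many global variables, and boundedly many averages over coordinates. Its first two derivatives are therefore bounded on $|\cdot|_\infty$-balls, uniformly in $d$.

**The radial system.** Consider the following states in $\mathcal D$.

- We have $a_j=\sqrt{\rho_j}\,u_j$, and every first-layer head has $o=v=\sqrt q$.
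- In every later layer, output head $g$ has $o=v=\sqrt{p_g}$, diagonal $xx$ entries $\xi_{gj}$, and first-layer $zz$ block $\beta_gI_H$.
- The remaining variables, which do not affect the risk on $\mathcal D$, keep their initial values.

The projection of $\theta(0)$ onto $\mathcal D$ has this form. Put
$$\gamma_j=(L-1)\sum_gp_g\xi_{gj},\qquad\bar\beta=(L-1)\sum_gp_g\beta_g,\qquad m_j=\bar\beta q^2\rho_j,$$
and let $\bar\rho$ and $\bar m$ denote averages over $j$. Define
$$F=\operatorname{avg}_jf(\gamma_j,m_j)+c_5\bar m^2/H,$$
$$F_j^\gamma=\partial_\gamma f(\gamma_j,m_j),\qquad F_j^m=\partial_mf(\gamma_j,m_j)+2c_5\bar m/H,\qquad Y=\operatorname{avg}_j\rho_jF_j^m.$$
The radial system is
$$\begin{aligned}
\dot\xi_{gj}&=-p_gF_j^\gamma,&\dot\rho_j&=-4m_jF_j^m,&\dot\beta_g&=-p_gq^2Y/H,\\
\dot q&=-4\bar\beta q^2Y/H,&\dot p_g&=-2p_g\big(\operatorname{avg}_j\xi_{gj}F_j^\gamma+\beta_gq^2Y\big).
\end{aligned}\tag{7}$$
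We measure distances in the variables $\sqrt{\rho_j},\xi_{gj},\beta_g,\sqrt q,\sqrt{p_g}$. In these variables, (7) is the gradient flow of $F$ for the induced metric, and it has the same uniform smoothness as above. Direct differentiation shows that it conserves
$$Hq-\bar\rho,\qquad p_g-\operatorname{avg}_j\xi_{gj}^2-H\beta_g^2,\qquad\bar\rho-2H(L-1)\sum_g\beta_g^2.\tag{8}$$

Let $\theta^\circ(t)$ solve (7) from the projected initialization. Let $\theta^0(t)$ solve it from the same point with every $\rho_j$ set to zero.

We condition on the initial radii. With probability $1-o(1)$ they satisfy
$$\max_j\rho_j(0)\le C\alpha^2\Lambda^2,\qquad\operatorname{avg}_j\log(\rho_j(0)/\alpha^2)\ge-C.$$
The directions $u_j$ remain independent and uniform on the sphere, and they do not appear in (7).

The following four lemmas are proved in Section B.4.

**Lemma B.1.** The solution $\theta^0$ converges to a bounded point $\theta^*$, with
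$$|\theta^0(t)-\theta^*|_\infty\le C\min\{1,e^{C\Lambda-ct}\}.$$
Along it, $p_g\le e^{-c\Lambda}$ for $g\ge2$. At $\theta^*$ we have $\gamma_j=1/c_1$ and $c\le\bar\beta\le C$.

Define $\lambda=4\bar\beta(\theta^*)(c_2-c_3/c_1)$. Since $c_2-c_3/c_1\to1/(s(1+\delta))$, we have $c\le\lambda\le C$. Set
$$T=\lambda^{-1}\log(1/\alpha)+\Lambda^{3/2}.$$
In particular, $\alpha e^{\lambda T}=d^{o(1)}$.

**Lemma B.2.** Let $V$ be the vector field of the flow on $\mathcal D$, or that of (7). Let $\theta,\theta'$ be curves in a fixed $|\cdot|_\infty$-ball. Put $D=|\theta-\theta'|_\infty$ and $\Delta=(\dot\theta-V(\theta))-(\dot\theta'-V(\theta'))$. Then
$$D(t)\le Ce^{\lambda t}\Big(D(0)+\int_0^te^{-\lambda t'}|\Delta|_\infty\,dt'\Big)\exp\Big(C\int_0^t(|\theta'-\theta^*|_\infty+D)\,dt'\Big).$$

**Lemma B.3.** On $[0,T]$,
$$|\theta^\circ|_\infty\le C,\qquad|\theta^\circ(t)-\theta^0(t)|_\infty\le\alpha e^{\lambda t+C\Lambda}.$$
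At time $T$, we have $c\le\bar\beta\le C$, $p_g=o(1)$ for $g\ge2$, and
$$\operatorname{avg}_j\big[(\gamma_j-\gamma^*)^2+(m_j-m^*)^2\big]=o(1).$$

**Lemma B.4.** At every point of a fixed $|\cdot|_\infty$-ball in $\mathcal D$, the Hessian of $\mathcal E$ on $\mathcal D^\perp$ is at least $-C$. At $\theta^*$ it is at least $-\frac{L-2}{L-1}\lambda-o(1)$.

### B.2 Tracking the Radial System

**The radial solution nearly solves the true equation.** Differentiate (5) at $\theta^\circ(t)$. The result is (7), except for boundedly many terms. Each of them is a bounded factor times an average of one of the forms
$$\operatorname{avg}_j\psi_ju_j,\qquad\operatorname{avg}_j\psi_j(u_ju_j^\top-I/H).$$
The weights $\psi_j$ depend only on the radial solution and satisfy $|\psi_j|\le C\sqrt{\rho_j}$.

To see this, consider the three parts of (5).

- The derivatives of the $f$ term in the global variables involve the directions only through weighted averages of $u_ju_j^\top$.
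- The interference term is $c_5\operatorname{tr}(\Sigma B\Sigma B^\top)$, where $\Sigma=\operatorname{avg}_jQa_ja_j^\top Q$.
- Every term containing $\mu_j$ is a product with two averages that are odd in $a$. At least one of them survives differentiation.

Replacing $u_ju_j^\top$ by $I/H$ inside averages, and deleting the odd averages, gives (7).

By independence and Lemma B.3, each displayed average has root mean square at most $C\alpha e^{\lambda t+C\Lambda}/\sqrt d$. Markov's inequality then gives, with probability $1-o(1)$,
$$\int_0^Te^{-\lambda t}\,|\dot\theta^\circ+\nabla\mathcal E(\theta^\circ)|_\infty\,dt\le\alpha d^{-1/2+o(1)}.\tag{9}$$

**The true solution stays close.** We treat any curve that starts at $\theta(0)$ and satisfies
$$\|\dot\theta+\nabla\mathcal E(\theta)\|\le\alpha^2.\tag{10}$$
Write $\theta=\theta_{\mathcal D}+O$ with $O\in\mathcal D^\perp$. With probability $1-o(1)$, $\|O(0)\|\le C\alpha\sqrt d$.

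The network is a polynomial of bounded degree. Hence there is a constant $C_0$ such that, on the bounded sets used below, $d^{C_0}$ bounds the first three derivatives of $\mathcal E$ and of the map $\theta\mapsto\hat w\in L^2$.

Consider the maximal initial interval of $[0,T]$ on which
$$\|O\|\le d^{-C_0-1},\qquad|\theta_{\mathcal D}-\theta^\circ|_\infty\le\alpha e^{\lambda t}d^{-1/3}.\tag{11}$$
By Lemmas B.1 and B.3, $|\theta_{\mathcal D}-\theta^*|_\infty\le d^{-C_0-1}$ there, outside a set of times of length at most $C\log d$. This constant does not depend on $K$.

Taylor's theorem and Lemma B.4 give $\frac d{dt}\|O\|\le h(t)\|O\|+\alpha^2$. Here $h\le C$ on the exceptional set, and elsewhere
$$h\le\tfrac{L-2}{L-1}\lambda+o(1)\le(1-1/L)\lambda .$$
Therefore, for a constant $C_1$ independent of $K$,
$$\|O(t)\|\le\alpha d^{C_1}e^{(1-1/L)\lambda t}\le d^{C_1+1-K/L}.$$
Take $K\ge L(C_0+2C_1+3)$. Then the first inequality in (11) is strict, and
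$$|\dot\theta_{\mathcal D}+\nabla\mathcal E(\theta_{\mathcal D})|_\infty\le C\sqrt d\,\big(d^{C_0}\|O\|^2+\alpha^2\big)\le\alpha e^{\lambda t}/d.$$

Lemmas B.1 and B.3 also give $\int_0^T|\theta^\circ-\theta^*|_\infty\,dt\le C\Lambda^{3/2}=o(\log d)$. Lemma B.2 and (9) now yield
$$|\theta_{\mathcal D}(t)-\theta^\circ(t)|_\infty\le\alpha e^{\lambda t}d^{-1/2+o(1)}.$$
Thus the second inequality in (11) is also strict, and (11) holds up to time $T$.

### B.3 Final Bounds

By (11) and (6), the predictors at $\theta(T)$ and $\theta^\circ(T)$ differ by $o(1)$ in $L^2$. This remains true after masking a head, which only sets one output weight to zero.

At $\theta^\circ(T)$ we have $M_{jk}=\sqrt{m_jm_k}\langle u_j,u_k\rangle$, and the diagonal entries of $o_hv_hW_h$ are $\sqrt{m_j/\bar\beta}\,u_{jh}$. The frame is balanced by the law of large numbers. Lemma B.3 and (6) therefore prove Theorem 5.1, with $\omega=\sqrt{m^*/\bar\beta}$. Equation (3) gives part 1 of Theorem 4.1.

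Masking first-layer head $h$ replaces $\langle u_j,u_k\rangle$ by $\langle u_j,u_k\rangle-u_{jh}u_{kh}$. A uniform unit vector satisfies $\mathbb Eu_{jh}^2=1/H$ and $\mathbb Eu_{jh}^4=3/(H(H+2))$. With $\tau^*=\kappa HR_H$, equation (5) shows that the increase in risk converges to
$$\frac{2R_H\tau^*}H+\frac{3\tau^{*2}}{H(H+2)}-\frac{\tau^{*2}}{\kappa H^2}=\kappa R_H^2\Big(1+\frac{3\kappa H}{H+2}\Big).$$

Masking output head $1$ of a later layer multiplies the limiting predictor by $1-1/(L-1)$. As a function of this multiplier, the limiting risk is a quadratic with value $1$ at zero and minimum $R_H$ at one. The increase is therefore $(1-R_H)/(L-1)^2$. Every other head contributes $o(1)$ at $\theta^\circ(T)$. This proves parts 2 and 3.

Finally, consider stochastic gradient descent with step size $d^{-K'}$ and batch size $d^{2K'}$. On bounded sets, the gradient from one prompt has polynomially bounded second moment. Apply Chebyshev's inequality and a union bound over the $\lceil Td^{K'}\rceil$ steps. For large $K'$, with probability $1-o(1)$, the linear interpolation of the iterates satisfies (10) until it leaves the bounded set. Section B.2 shows that it does not leave before time $T$. ∎

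### B.4 Proofs of the Lemmas

**Proof of Lemma B.1.** When $\rho=0$, the variables $q$ and $\beta_g$ are constant and $\xi_{gj}=\xi_g$. Write $\gamma$ for the common value of the $\gamma_j$, and put $\psi=2(1-c_1\gamma)$. Then
$$\dot\xi_g=p_g\psi,\qquad\dot p_g=2p_g\xi_g\psi,\qquad\dot\psi=-2c_1(L-1)\sum_g(p_g^2+2p_g\xi_g^2)\,\psi.$$
Hence $\psi$ stays positive, $p_g$ and $\xi_g$ increase, and $\xi_g^2=b_g^2+p_g-\varepsilon$. All variables are bounded, because $\gamma\le1/c_1$.

While $\psi\ge1$, we have $\dot p_1\ge2b_1p_1$. So $\psi\le1$ after time $C\Lambda$. From then on $\gamma\ge1/(2c_1)$, and $\psi$ decays at a rate bounded below. This proves the convergence claims.

For every $g$,
$$2\int_0^t\psi\,dt'=\int_\varepsilon^{p_g}\frac{dp}{p\sqrt{b_g^2+p-\varepsilon}}=\frac{\Lambda+\log p_g}{b_g}+O(1).$$
Comparing $g$ with $1$ gives $\log p_g\le-(1-b_g/b_1)\Lambda+C$. Since $\gamma\to1/c_1$, it follows that $p_1\ge c$ at $\theta^*$. ∎

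**Proof of Lemma B.2.** Let $J$ be the Jacobian of $V$ at $\theta^*$. We first show that $e^{tJ}$ has norm at most $Ce^{\lambda t}$ for $|\cdot|_\infty$.

The risk is even in $a$, so $J$ does not couple $a$ to the other variables. Put $\bar a=\operatorname{avg}_ja_j$. By (5), the part of the risk at $\theta^*$ that is quadratic in $a$ is
$$-2\bar\beta\Big[(c_2-c_3/c_1)\operatorname{avg}_j\|a_j\|^2+(c_2'-c_3'/c_1)\|\bar a\|^2\Big].\tag{12}$$
The two coefficients in parentheses sum to $o(1)$. Thus $J$ acts by $a_j\mapsto\lambda(a_j-\bar a)+o(1)\bar a$. In the radial system it multiplies $\sqrt{\rho_j}$ by $\lambda$.

On the other variables, $J$ is self-adjoint and nonpositive, because $\theta^*$ minimizes the risk on $\{a=0\}$. It also commutes with permutations of the coordinates. It therefore splits into two blocks of bounded size. One acts on the coordinate averages and the global variables, and the other acts separately on the centered variables of each coordinate. Both generate Euclidean contractions. This proves the bound on $e^{tJ}$.

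Uniform smoothness gives
$$|V(\theta)-V(\theta')-J(\theta-\theta')|_\infty\le C(|\theta'-\theta^*|_\infty+D)D.$$
Apply variation of constants, and then Grönwall's inequality to $e^{-\lambda t}D(t)$. ∎

**Proof of Lemma B.3.**

*Step 1: exponential growth.* Apply Lemma B.2 to $\theta^\circ$ and $\theta^0$. As long as $D\le1$ and $\int D\le1$, it gives $D(t)\le\alpha e^{\lambda t+C'\Lambda}$. Define $t_1$ by
$$\alpha e^{\lambda t_1+C'\Lambda}=e^{-\Lambda}.$$
The bound then holds throughout $[0,t_1]$, and $T-t_1=\Lambda^{3/2}+O(\Lambda)$.

The logarithmic derivatives of $\rho_j$ and $p_g$ are uniformly Lipschitz functions of the state. The former equals $2\lambda$ at $\theta^*$. The latter differs from its value along $\theta^0$ by at most $CD$. Integrating gives
$$\operatorname{avg}_j\log\rho_j(t_1)\ge-C\Lambda,\qquad p_g(t_1)\le e^{-c_0\Lambda}\quad(g\ge2),\tag{13}$$
for a constant $c_0>0$. Also $F(t_1)=1/(1+\delta)+o(1)$.

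*Step 2: boundedness.* Consider the maximal initial interval of $[t_1,T]$ on which every $g\ge2$ satisfies
$$p_g\le e^{-c_0\Lambda/2},\qquad|\beta_g-b_g|\le1/\Lambda,\qquad\max_j|\xi_{gj}-b_g|\le1/\Lambda.\tag{14}$$
Since $F$ decreases and $f$ is strongly convex, $\operatorname{avg}_j(\gamma_j^2+m_j^2)\le C$. The conservation laws (8) give
$$q\ge\tfrac12,\qquad\beta_1\ge\tfrac12b_1,\qquad p_1\le\operatorname{avg}_j\xi_{1j}^2+\bar\rho+C.$$
The definitions of $\gamma_j$ and $m_j$ give $\operatorname{avg}_j\xi_{1j}^2\le C/p_1^2$ and $\bar\rho\le C/p_1$. Hence $p_1\le C$. By (8) again, $\operatorname{avg}_j\xi_{1j}^2$, $\beta_1$, $\bar\rho$ and $q$ are bounded.

Moreover,
$$F\ge1-C\operatorname{avg}_j(|\gamma_j|+m_j)\ge1-Cp_1-o(1).$$
Since $F\le1/(1+\delta)+o(1)$, we get $p_1\ge c$.

For one coordinate, put $V_j=(L-1)\xi_{1j}^2/2+\rho_j/4$. Strong convexity of $f$ and the inequality $m_j\bar m\ge0$ give
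$$\dot V_j=-(\gamma_j+o(1))F_j^\gamma-m_jF_j^m\le C-c(\gamma_j^2+m_j^2)\le C'-c'V_j.$$
Thus $|\theta^\circ|_\infty\le C$.

Let $N(t)=\|\dot\theta^\circ(t)\|$. The energy identity $\dot F=-N^2$ and Cauchy–Schwarz give $\int_{t_1}^tN\le C\Lambda^{3/4}$. The equations for $\xi_{1j}$ and $\beta_1$ give
$$\big(\operatorname{avg}_j(F_j^\gamma)^2\big)^{1/2}+|Y|\le CN.\tag{15}$$
For $g\ge2$, it follows that $\log p_g$ changes by at most $C\Lambda^{3/4}$. The variables $\beta_g$ and $\xi_{gj}$ change by at most $C\Lambda^{3/2}e^{-c_0\Lambda/2}$. So (14) stays strict, and the interval reaches $T$.

*Step 3: convergence.* As a function of $(\gamma_j,m_j)_{j\le d}$, $F$ is strongly convex in the averaged Euclidean norm. Its minimizer $(\gamma_d^*,m_d^*)$ does not depend on $j$, and it converges to $(\gamma^*,m^*)$ by (3). Convexity and (15) give
$$F-F_{\min}\le\operatorname{avg}_j\big[F_j^\gamma(\gamma_j-\gamma_d^*)+F_j^m(m_j-m_d^*)\big]\le CN-m_d^*\operatorname{avg}_jF_j^m.$$
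By (7), $\frac d{dt}\operatorname{avg}_j\log\rho_j=-4\bar\beta q^2\operatorname{avg}_jF_j^m$. Multiplying the previous inequality by $4\bar\beta q^2\in[c,C]$ yields
$$c(F-F_{\min})\le CN+m_d^*\,\frac d{dt}\operatorname{avg}_j\log\rho_j.$$
Integrate over $[t_1,T]$, using (13), the bound $\rho_j\le C$ and the monotonicity of $F$. We obtain
$$F(T)-F_{\min}\le C\,\frac{\Lambda^{3/4}+\Lambda}{\Lambda^{3/2}}\to0.$$
Strong convexity completes the proof. ∎

**Proof of Lemma B.4.** Fix a point of $\mathcal D$, with residual $e=w-\hat w$, and perturb it by $O\in\mathcal D^\perp$. Subscripts $0,1,2$ denote the order in $O$. The second-order change in risk is
$$\mathbb E\|\hat w_1\|^2-2\mathbb E\langle e,\hat w_2\rangle,$$
so it suffices to bound $\mathbb E\langle e,\hat w_2\rangle$ from above.

The matrix $Z_0$ is supported on first-layer columns and $Z_2$ on later columns, and $\bar W_0^{zz}$ does not link the two. Therefore (1) gives
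$$\hat w_2=\bar W_1^{xz}Z_1^\top r+Z_1\bar W_1^{zx}r+Z_1\bar W_0^{zz}Z_1^\top r+Z_0\bar W_1^{zz}Z_1^\top r+Z_1\bar W_1^{zz}Z_0^\top r.$$

After expanding $Z_1$ by (1), $\langle e,\hat w_2\rangle$ is a sum of boundedly many products of two factors. Each factor is at most $C(1+\|r\|)^C$ times one of the following:

- the absolute value of an entry of a $zz$ block of $O$;
- $\|Ap\|$, where $p\in\{r,e\}$ and $A$ is a block of $O$, or a transposed block, with $d$ columns.

We have $|e_k|\le|w_k|+C(1+\|r\|^2)|r_k|$. Sign symmetry and exchangeability of $(w,r)$ give
$$\mathbb E\big[(1+\|r\|)^C\|Ap\|^2\big]=\sum_k\|A_{\cdot k}\|^2\,\mathbb E\big[(1+\|r\|)^Cp_k^2\big]\le C'\|A\|_F^2/d.$$
Cauchy–Schwarz proves the first claim.

At $\theta^*$ we have $Z_0=0$ and $e=w-r/c_1$. The columns of $Z_1$ are $A_ir$, where $A_i$ is the $xx$ perturbation of feature head $i$. The first two terms of $\hat w_2$ are even in $r$, so they are uncorrelated with $e$. Thus
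$$\mathbb E\langle e,\hat w_2\rangle=\sum_i\bar\beta\,\frac{L-\ell_i}{L-1}\,\mathbb E\big[\langle e,A_ir\rangle\,r^\top A_ir\big],$$
where $\ell_i$ is the layer of head $i$.

By sign symmetry, the diagonal and off-diagonal parts of $A_i$ contribute separately. For $j\ne k$, exchangeability gives $|\mathbb Ee_jr_jr_k^2|\le C/d^2$. The off-diagonal parts therefore contribute at most $C\|O\|^2/d$. As in (12), the diagonal part contributes at most $(c_2-c_3/c_1)\operatorname{avg}_j(A_i)_{jj}^2$ to the inner expectation. It vanishes when $\ell_i=1$, because $O\in\mathcal D^\perp$. The definition of $\lambda$ now proves the second claim. ∎

## C Proof of Theorems 6.1 and 6.2

We consider predictors
$$\hat w=\sum_{h=0}^Nc_h(r)A_hr,\tag{16}$$
where $N$ is fixed, the $A_h$ are arbitrary matrices, and the $c_h$ now denote polynomials of bounded degree. All error terms are uniform over these choices. We may assume that the risk $\mathcal E$ is at most $1$.

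### C.1 Flattening the Weights

**Lemma C.1.** For every predictor (16), there are matrices $\tilde A_0,\dots,\tilde A_N$ and a deterministic linear image $\tilde c$ of $c=(c_h)_h$ such that
$$\sum_h\tilde A_h\tilde A_h^\top\preceq(\log d)I,\qquad\mathcal K:=\Big(\tfrac1d\operatorname{tr}\tilde A_h^\top\tilde A_{h'}\Big)_{h,h'}\preceq I,$$
and
$$\mathcal E+o(1)\ge\mathbb E\Big[\big\|w-\sum_h\tilde c_h\tilde A_hw\big\|^2+\|\tilde c\|^2/\delta\Big].\tag{17}$$

*Proof.* Choose $\eta>0$ with $\eta\,\mathbb E\|c\|^2\le1/d$. For $P\succ0$, put
$$\mathcal G(P)=\big(\tfrac1d\operatorname{tr}A_h^\top PA_{h'}\big)_{h,h'}+\eta I .$$
Let $P$ minimize
$$d\log\det\mathcal G(P)+(\log d)(\operatorname{tr}P-\log\det P).$$
A minimizer exists, because the first term is bounded below and the second is coercive on the positive definite cone. Define
$$\tilde A_h=\sum_{h'}(\mathcal G^{-1/2})_{hh'}P^{1/2}A_{h'},\qquad\tilde c=\mathcal G^{1/2}c.$$
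Then $\mathcal K=I-\eta\mathcal G^{-1}$. The stationarity equation for $P$ reads
$$\sum_h\tilde A_h\tilde A_h^\top=(\log d)(I-P).$$
Hence $P\preceq I$ and $\operatorname{tr}(I-P)\le(N+1)d/\log d$. In particular, $\mathbb E\|w-P^{1/2}w\|^2=o(1)$.

Since $P\preceq I$,
$$\|w-\hat w\|^2\ge\Big\|P^{1/2}w-\sum_h\tilde c_h\tilde A_hr\Big\|^2.$$
View the right side as a quadratic polynomial in $\tilde c$, and compare it with
$$\Big\|P^{1/2}w-\sum_h\tilde c_h\tilde A_hw\Big\|^2+\tilde c^\top\mathcal K\tilde c/\delta.$$
Conditionally on $w$, their coefficients differ by $o(1)$ in $L^2$, uniformly in $w$. This follows from (4): the linear forms in $g$ have variance $O(\log^2d/d)$, and $\langle\tilde A_hg,\tilde A_{h'}g\rangle$ has mean $\mathcal K_{hh'}$ and variance $O(\log^2d/d)$.

Gaussian hypercontractivity states that a polynomial $p$ of degree $k$ in Gaussian variables satisfies $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ (Janson, 1997, Chapter 5). Given $w$, each $\tilde c_h$ is such a polynomial, of bounded degree. By conditional Cauchy–Schwarz, the expectations of the two expressions therefore differ by $o(1)(1+\mathbb E\|\tilde c\|^2)$.

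Finally, $\tilde c^\top\mathcal K\tilde c=\|\tilde c\|^2-\eta\|c\|^2$. It follows that $\mathbb E\|\tilde c\|^2=O(1)$. Replacing $P^{1/2}w$ by $w$ with the triangle inequality in $L^2$ proves (17). ∎

### C.2 Lower Bound for Any Depth

*Proof of Theorem 6.2.* Apply (1) inductively. The predictor has the form (16), with one matrix for each feature head and $A_0=\bar W^{xx}$, plus a vector in the span of the columns of the $xz$ blocks. After merging the output heads, this span is a deterministic subspace of bounded dimension. Projecting it out changes $w$ by $O(d^{-1/2})$ in $L^2$. It therefore suffices to treat (16).

Let $\pi_h=w^\top\tilde A_hw$. Keeping only the component along $w$, the integrand in (17) is at least
$$(1-\langle\tilde c,\pi\rangle)^2+\|\tilde c\|^2/\delta\ge\frac1{1+\delta\|\pi\|^2}.$$

In the inner product $\frac1d\operatorname{tr}A^\top A'$, the quadratic form $A\mapsto\mathbb E(w^\top Aw)^2$ has eigenvalue $1$ on the identity. Its eigenvalues are at most $1/s$ on traceless diagonal matrices and $O(1/d)$ on off-diagonal matrices. Since $\mathcal K\preceq I$, we get $\mathbb E\|\pi\|^2\le1+N/s$ for large $d$. Jensen's inequality finishes the proof. ∎

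### C.3 Lower Bound for Two Layers

**Lemma C.2.** In (16), suppose that $c_0=1$ and $c_h=r^\top C_hr$ for $h\ge1$. Suppose also that the vectors $((C_h)_{kk})_{h\ge1}$ lie in a common affine subspace of dimension at most $H$, for all but $o(d)$ indices $k$. Then $\mathcal E\ge R_H-o(1)$.

*Proof.* Put $a_j=((\tilde A_h)_{jj})_h$. Then $\|a_j\|^2\le\log d$ and $\operatorname{avg}_ja_ja_j^\top\preceq I$.

Let $J$ be uniform in $S$. Keeping only the coordinates in $S$, inequality (17) gives
$$\mathcal E+o(1)\ge\mathbb E\big[(1-\langle a_J,\tilde c\rangle-\zeta)^2+\|\tilde c\|^2/\delta\big],\qquad\zeta=\sum_{k\in S\setminus\{J\}}\sum_h\tilde c_h(\tilde A_h)_{Jk}\frac{w_k}{w_J}.$$
Since $\sum_h\|\tilde A_h\|_F^2\le(N+1)d$, Cauchy–Schwarz gives $\mathbb E|\zeta|=O(d^{-1/2})$.

We have
$$\mathbb E[rr^\top\mid S]=\Big(1+\frac1n\Big)\frac{\operatorname{diag}(\mathbf 1_S)}s+\frac{1+\sigma^2}nI.$$
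Hence $\mathbb E[\tilde c\mid S]=\sum_{k\in S}v_k$, where $v_k$ is the image of $((C_h)_{kk})_h$ under a fixed affine map. The bound $\mathbb E\|\tilde c\|^2=O(1)$ and the variance formula for sampling without replacement give $\operatorname{avg}_k\|v_k\|^2=O(1)$.

Let $\mathcal I$ consist of the nonexceptional indices with $\|v_k\|\le d^{1/8}$. Then $|\mathcal I|=(1-o(1))d$. We make three reductions.

1. Apply Jensen's inequality given $(S,J)$, and restrict to the event $S\subset\mathcal I$. This event has probability $1-o(1)$.
2. Delete the conditional mean of $\zeta$. This costs $O(d^{-3/8}\sqrt{\log d})$.
3. Sample the support from $\mathcal I$ with replacement. This costs $O(d^{-3/4}\log d)$.

Now let $(a,v)=(a_k,v_k)$ for $k$ uniform in $\mathcal I$. Put
$$\mu=s\,\mathbb Ev,\qquad\tilde v=v-\mathbb Ev,\qquad\Sigma=\operatorname{Cov}(v),\qquad\nu=\mathbb E\,a^\top\Sigma a.$$
The reductions give
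$$\mathcal E+o(1)\ge\mathbb E(1-\langle a,\mu+\tilde v\rangle)^2+(s-1)\nu+(\|\mu\|^2+s\operatorname{tr}\Sigma)/\delta.$$
Set $\gamma=\mathbb E\langle a,\mu\rangle$ and $\tau=\mathbb E\langle a,\tilde v\rangle$. Using $\mathbb Eaa^\top\preceq(1+o(1))I$ and $1/\kappa=s-1+s/\delta$, we obtain
$$\mathcal E+o(1)\ge\Psi(\gamma,\tau)+\frac{\nu-\tau^2/H}\kappa+\operatorname{Var}\langle a,\mu+\tilde v\rangle+\frac{\operatorname{Var}\langle a,\mu\rangle}\delta.\tag{18}$$
Write $\langle a,\tilde v\rangle=\langle\Sigma^{1/2}a,\Sigma^{-1/2}\tilde v\rangle$, with the inverse taken on the range of $\Sigma$. Cauchy–Schwarz gives
$$\tau^2\le\nu\operatorname{rank}\Sigma\le\nu H.\tag{19}$$
Every term after $\Psi$ in (18) is therefore nonnegative, and $\Psi\ge R_H$. ∎

*Proof of Theorem 6.1.* For $L=2$, equation (1) shows that the part of $\hat w$ that is odd in $r$ satisfies the hypotheses of Lemma C.2 with $N=H$. By the symmetry $(w,r)\mapsto(-w,-r)$, the even part adds its squared $L^2$ norm to the risk. Together with Theorem 4.1, this proves part 1.

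For part 2, suppose that $\mathcal E\to R_H$. The even part then tends to zero in $L^2$, so we may assume that $\hat w$ is odd. By (18) and (19),
$$\tau\to\kappa HR_H>0,\qquad\nu-\tau^2/H\to0,\qquad\operatorname{Var}\langle a,\tilde v\rangle\to0,$$
and $\operatorname{rank}\Sigma=H$ for large $d$.

Identify the range of $\Sigma$ with $\mathbb R^H$, and put $\hat u_k=(H\Sigma)^{-1/2}\tilde v_k$ for $k\in\mathcal I$. These vectors have mean zero and covariance $I/H$. Expanding the square gives
$$\mathbb E\big\|\Sigma^{1/2}a-\tau\hat u/\sqrt H\big\|^2=\nu-\tau^2/H\to0.$$
Thus $\langle a,\tilde v\rangle-\tau\|\hat u\|^2\to0$ in $L^1$. Since $\langle a,\tilde v\rangle-\tau\to0$ in $L^2$, we conclude that
$$\mathbb E(\|\hat u\|-1)^2\le\mathbb E\big|\|\hat u\|^2-1\big|\to0 .$$

Set $\hat u_k=0$ outside $\mathcal I$. Let $u_k=\hat u_k/\|\hat u_k\|$, choosing any unit vector when $\hat u_k=0$. Then $\operatorname{avg}_k\|u_k-\hat u_k\|^2\to0$, so $u$ is a balanced frame.

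Let $\hat w'$ be the diagonal predictor with $\gamma_j=\gamma^*$ and $M_{jk}=m^*\langle u_j,\hat u_k\rangle$. By (6), it is within $o(1)$ of $\hat w_u$ in $L^2$. Its risk therefore tends to $R_H$.

On $\mathcal I$, the vector $\hat u_k$ is an affine function of $((C_h)_{kk})_{h=1}^H$. The midpoint $(\hat w+\hat w')/2$ thus satisfies the hypotheses of Lemma C.2 with $N=2H$. By the parallelogram identity,
$$\tfrac14\mathbb E\|\hat w-\hat w'\|^2=\tfrac12\mathcal E(\hat w)+\tfrac12\mathcal E(\hat w')-\mathcal E\Big(\frac{\hat w+\hat w'}2\Big)\le o(1).$$
Hence $\mathbb E\|\hat w-\hat w_u\|^2\to0$. ∎
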